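\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\id}{\mathrm{id}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{The Bandwidth of Dirichlet Process Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study the Dirichlet process weights that Hannah, Powell and Blei proposed as a replacement for kernel weights in stochastic search with an observable state. These weights have no bandwidth parameter, and we ask what bandwidth they choose. If the states come from a finite Gaussian mixture, the bandwidth does not shrink. We identify the limit of the weights, which refutes the published convergence conditions. If the states lie in a compact subset of $\R^d$ and the fitted components are spherical, the weights are consistent for every state distribution. Their worst-case mean squared bandwidth is $(dr^2+o(1))/\log n$, where $r$ is the inradius of the state space, and the worst-case quadratic regret is half of this. Slow convergence is not confined to the worst case: whenever the state density is positive and analytic on some ball, a fixed Lipschitz problem has regret at least a negative power of $\log n$.
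\end{abstract}

\section{Introduction}\label{sec:intro}
In stochastic search with an observable state, a decision maker sees a state $s\in\R^d$ and must act before an outcome $Z$ is revealed. The goal is to solve
\[
\min_{x\in\mathcal X}F(x|s),\qquad F(x|s)=\E[F(x,s,Z)\mid S=s].
\]
A newsvendor, for instance, reads the forecast before ordering. Given past states and outcomes, Hannah, Powell and Blei \cite{HPB} take a minimizer $x_n^*(s)$ of
\[
\bar F_n(x|s)=\sum_{i=1}^n w_n(s,S_i)F(x,S_i,Z_i).
\]
Their new choice of $w_n$ clusters the states with a Dirichlet process mixture, assigns the query to a cluster, and weights the members of that cluster equally. The result is averaged over the posterior.

Kernel weights converge because the user shrinks the bandwidth. Dirichlet process weights leave this to a posterior that never sees the outcomes, and a good fit to the states may not require small clusters. In this paper, we determine whether and how fast the weights localize. We measure this by the mean squared bandwidth at an independent query,
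\[
h_n^2=\E\sum_{i=1}^n w_n(S,S_i)\,|S-S_i|^2 ,
\]
and we measure decisions by the regret $\cR_n=\E[F(x_n^*(S)|S)-\min_xF(x|S)]$. Rates are stated for \emph{tracking problems}: $\mathcal X=\R^d$, $F(x,s,Z)=|x-Z|^2$, the function $g(s)=\E[Z\mid S=s]$ is $1$-Lipschitz, and $\E[|Z-g(S)|^2\mid S]\le1$. For Gaussian components with a conjugate base measure, we obtain three results.
\begin{itemize}
\item \textbf{Gaussian states.} For a mixture of $k$ Gaussians, the weights converge to a fixed smoother of rank $k$, so they are inconsistent.
\item \textbf{Bounded states.} With spherical components, the weights are consistent for every distribution on a compact set. If $r$ is the radius of the largest ball in that set, then
\[
\sup h_n^2=\frac{dr^2+o(1)}{\log n},\qquad \sup\cR_n=\frac{dr^2+o(1)}{2\log n}.
\]
\item \textbf{Smooth state densities.} If in addition the state density is positive and analytic on one ball, then a fixed tracking problem has $\cR_n\ge(\log n)^{-A}$ for some $A$ and all large $n$.
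\end{itemize}
Kernel weights achieve $\cR_n=O(n^{-2/(d+2)})$ on tracking problems with bounded states \cite[Theorem 5.2]{GKKW}. The gap arises because clusters are only forced to shrink by the boundary of the state space. A Gaussian component is replaced once it wastes much more than $1/n$ of its mass outside that space, and this happens at width $r/\sqrt{2\log n}$.

Section \ref{sec:lit} reviews related work. Section \ref{sec:weights} defines the weights and develops two tools. Sections \ref{sec:gauss}, \ref{sec:bounded} and \ref{sec:smooth} prove the three results, and Section \ref{sec:disc} discusses their scope.

\section{Literature review}\label{sec:lit}
Our question touches on work in optimization, Bayesian regression and clustering, and we take these in turn.

In optimization, the analysis of weighted sample averages builds on the theory of local averaging \cite{Stone,GKKW}. Bertsimas and Kallus \cite{BK} prove asymptotic optimality for several schemes, including kernels and nearest neighbors, in which locality is imposed by a tuning parameter. For Dirichlet process weights, \cite[Section 5.2.4]{HPB} asserts that weak posterior consistency suffices when the objective is bounded and continuous. We know of no proof of consistency, and no rate, for these weights.

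In Bayesian regression, consistency results concern mixtures fitted jointly to covariates and responses \cite{HBP}. Wade et al.\ \cite{Wade} observe that the covariates can dominate the partition in such models. Contraction rates for densities \cite{KRV,STG,GV} do not by themselves determine the widths of the clusters. A wide Gaussian is a mixture of narrow ones, so the mixing measure is not identifiable; see \cite{NN}.

The closest work is on clustering. Miller and Harrison \cite{MH} prove inconsistency for the number of clusters. Rajkowski \cite{Raj} shows that, for bounded data and a fixed component covariance, the most probable partition has boundedly many clusters. Ascolani \cite{Asc} proves nearly parametric concentration of the mixing measure when a location mixture is fitted to a finite location mixture. In the last two results the component scale is given, whereas we study the scale that the posterior selects.

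We borrow several techniques. Comparing partitions that differ by a merge follows \cite{MH}. Section \ref{sec:gauss} uses the standard evidence and testing argument \cite{GV}, and excludes complex mixing measures through their small prior mass, as in \cite{RM,Asc}. Section \ref{sec:smooth} corrects a density before smoothing it, as in \cite{KRV,STG}, and uses the hole-filling iteration of Widman \cite{Wid}.

\section{Dirichlet process weights}\label{sec:weights}
The following sampling assumption is in force throughout.

\medskip\noindent\textbf{(A3.1)} The pairs $(S,Z),(S_1,Z_1),\dots,(S_n,Z_n)$ are i.i.d., and $S$ has law $Q$.

\subsection{Model and weights}
The states are fitted with the model
\[
P\sim DP(\alpha,\G_0),\qquad \theta_i\mid P\sim P,\qquad S_i\mid\theta_i\sim\phi_{\theta_i}.
\]
In the \emph{spherical model}, $\theta=(\mu,\sigma)$ and $\phi_\theta=\phi_{\mu,\sigma}$ is the $N(\mu,\sigma^2I)$ density. Under $\G_0$, $\sigma^{-2}$ is Gamma with shape $a$ and rate $b$, and $\mu\mid\sigma\sim N(\nu_0,\sigma^2I/\kappa)$. In the \emph{diagonal model}, $\phi_\theta$ and $\G_0$ are products of $d$ univariate copies. For $d=1$ both are the univariate model of \cite{HPB}, whose newsvendor experiment uses the diagonal model.

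The ties among the $\theta_i$ define a partition $\pp$ of $[n]=\{1,\dots,n\}$ into $K$ clusters. Let $C(i)$ be the cluster of $i$, and call the common parameter $\theta_C$ the \emph{mark} of $C$. The posterior $\pi$ of the marked partition is proportional to
\begin{equation}\label{eq:post}
\prod_{C\in\pp}\Big(\alpha\,(|C|-1)!\prod_{i\in C}\phi_{\theta_C}(S_i)\,\G_0(d\theta_C)\Big).
\end{equation}
Given $\pp$, the marks are independent and have the form of $\G_0$ with parameters
\begin{gather*}
\kappa_C=\kappa+|C|,\qquad a_C=a+\tfrac d2|C|,\qquad \nu_C=\kappa_C^{-1}\Big(\kappa\nu_0+\sum_{i\in C}S_i\Big),\\
b_C=b+\tfrac12\sum_{i\in C}|S_i-\nu_C|^2+\tfrac\kappa2|\nu_C-\nu_0|^2 .
\end{gather*}
The conditional mean of $\phi_{\theta_C}(s)$ is the Student density
\begin{equation}\label{eq:t}
t_C(s)=\frac{\Gamma(a_C+d/2)}{\Gamma(a_C)}\Big(\frac{\kappa_C}{2\pi(\kappa_C+1)b_C}\Big)^{d/2}
\Big(1+\frac{\kappa_C|s-\nu_C|^2}{2(\kappa_C+1)b_C}\Big)^{-a_C-d/2}.
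\end{equation}
In the diagonal model these formulas hold for each coordinate, and $t_C$ is the product. The weights of \cite[Section 5.2.2]{HPB} are
\[
w_n(s,S_i)=\E_\pi\frac{p_s(C(i))}{|C(i)|},\qquad p_s(C)=\frac{|C|\,t_C(s)}{\sum_{C'\in\pp}|C'|\,t_{C'}(s)} .
\]

Here $\E_\pi$ averages over the posterior, while $\E$ also averages over the data. We take $n$ large, write $L=\log n$, and let $c$ denote positive constants. A quantity is \emph{negligible} if it is $O(e^{-cL^2})$. When the states lie in a compact set $\cS$, constants may depend on $\cS$; then $\nu_C$ is bounded and $b\le b_C=O(|C|)$.

\subsection{Reduction to within-cluster variance}
The posterior is not conditioned on the query, so the query is not exchangeable with the data. Our first tool shows that it nearly is. For a vector-valued $g$, let $\bar g_C$ be the mean of $g(S_i)$ over $C$, and set
\[
v_C=\frac1{|C|}\sum_{i\in C}|g(S_i)-\bar g_C|^2,\qquad V_n(g)=\E\sum_{C\in\pp}\frac{|C|}{n}v_C .
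\]

\begin{proposition}\label{prop:reduce}
Let $Q$ be supported on a compact set $\cS$ and let $\gamma=1/(12d+4)$. In either model, $\E_\pi K=O(n^{1-\gamma})$ and
\[
h_n^2=2V_n(\id)+O(n^{-\gamma/3}).
\]
If $Y_i=Y(S_i,Z_i)$ has bounded conditional mean $g(S_i)$ and bounded conditional variance, then
\[
\E\Big|\sum_iw_n(S,S_i)Y_i-g(S)\Big|^2\le V_n(g)+O(n^{-\gamma/3}).
\]
The constants do not depend on $Q$, and depend on $Y$ only through its dimension and the two bounds.
\end{proposition}

\begin{proof}
\textbf{Step 1: Count the clusters.} For a large constant $A$, the mark of any cluster of size $m$ has conditional probability at least $1/2$ of having $|\mu|\le A$ and all variances in $[1/(Am),A]$. On this region the gradient of $\log\phi_\theta(s)$ in the mean and variances is $O(m^2)$ for $s\in\cS$. Cut the region into $O(m^{6d})$ cells on which $\log\phi_\theta(s)$ varies by at most $1/m$.

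Fix a cell, and let $N_j$ count the clusters of size $j$ with marks in it. In \eqref{eq:post}, merge an ordered pair of such clusters of size $m$, keeping the first mark. This gives
\[
\E_\pi N_m(N_m-1)\le e\alpha\binom{2m}{m}\frac{((m-1)!)^2}{(2m-1)!}\E_\pi N_{2m}=\frac{2e\alpha}{m}\E_\pi N_{2m}\le e\alpha n .
\]
The expected number of clusters of size $m$ is therefore $O(m^{6d}\sqrt n)$. Summing over $m\le n^\gamma$ gives $O(n^{1-\gamma})$, and there are at most $n^{1-\gamma}$ larger clusters.

The next two steps show that
\begin{equation}\label{eq:exchange}
\E\sum_Cp_S(C)H(S,C)=\E\frac1n\sum_iH(S_i,C(i))+O(n^{-\gamma/3})
\end{equation}
when $H(s,C)$ is any of $|g(s)-\bar g_C|^2$, $v_C$ and $1/|C|$.

\textbf{Step 2: Replace the query by a sample point.} The bounded function $\Psi(s)=\sum_Cp_s(C)H(s,C)$ is determined by $|C|,\nu_C,b_C,\bar g_C,v_C$ for $C\in\pp$. The derivatives of $\log t_C$ in $\nu_C$ and $b_C$ are $O(n)$. Rounding the real parameters to multiples of $n^{-2}$ thus changes $\Psi$ by $O(1/n)$. For $K=k$, the rounded functions lie in a deterministic class of size $n^{O(k)}$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ every partition satisfies
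\[
\Big|\int\Psi\,dQ-\frac1n\sum_i\Psi(S_i)\Big|=O\big(\sqrt{KL/n}\big).
\]
By Step 1, the expected error is $O(n^{-\gamma/3})$.

\textbf{Step 3: Compare with a Gibbs update.} The collapsed Gibbs update of $i$ \cite{Neal} preserves the posterior of $\pp$. It removes $i$, then assigns it to a remaining cluster $C'$ with weight $|C'|t_{C'}(S_i)$, or to a new singleton.

For $i\in C$ and $m=|C|$, put $u_i=|S_i-\nu_C|^2/(2b_C)$. Since $\sum_{i\in C}u_i\le1$, all but $m^{2/3}$ members have $u_i\le m^{-2/3}$. We have $b_{C\setminus i}=b_C(1-\kappa_Cu_i/(\kappa_C-1))$. For such a member and $m$ above a constant, \eqref{eq:t} gives
\begin{align*}
\log\frac{m\,t_C(S_i)}{(m-1)t_{C\setminus i}(S_i)}
&=O(1/m)-(a_C+\tfrac d2)\log\Big(1+\frac{\kappa_Cu_i}{\kappa_C+1}\Big)-(a_C-\tfrac d2)\log\Big(1-\frac{\kappa_Cu_i}{\kappa_C-1}\Big)\\
&=O(1/m+u_i+mu_i^2)=O(m^{-1/3}).
\end{align*}
In the diagonal model, apply this to each coordinate. Hence, except for $O(m^{2/3})$ members of $C$, the total variation distance between $p_{S_i}$ and the Gibbs assignment is at most $O(m^{-1/3})$ plus the probability of a singleton. Adding $i$ to $C'$ changes $H(S_i,C')$ by $O(1/|C'\cup i|)$. By stationarity, these changes and the singleton probabilities each have posterior expected sum $O(\E_\pi K)$ over $i$. The total error is $O(n^{-1}\E\sum_C|C|^{2/3})=O((\E K/n)^{1/3})$, which proves \eqref{eq:exchange}.

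\textbf{Step 4: Conclude.} The mean of $|g(s)-g(S_i)|^2$ over $i\in C$ is $|g(s)-\bar g_C|^2+v_C$. Taking $g=\id$ gives the formula for $h_n^2$. For the last assertion, the weights depend only on the states, so the error splits into squared bias and variance. By Jensen's inequality these are bounded by $\E\sum_Cp_S(C)|g(S)-\bar g_C|^2$ and a constant times $\E\sum_Cp_S(C)/|C|$. Apply \eqref{eq:exchange} and Step 1.
\end{proof}

\subsection{Replacing clusters}
Our second tool bounds the probability of a group of clusters by exhibiting a better mixture for the same observations. For $B\subset[n]$ and a function $f\ge0$ of the mark, let $\Xi_f(B)$ be the total mass of \eqref{eq:post} over marked partitions of $B$, with $\G_0$ replaced by $f\G_0$. Write $\Xi=\Xi_1$ and $\Xi^\circ=\Xi_{1/n}$. For an integrable $\lambda\ge0$, define
\[
\ell_B(\lambda)=e^{-\int\lambda}\prod_{i\in B}\lambda(S_i).
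\]
A mixture $\lambda=\sum_{j\le J}w_j\phi_{\mu_j,\sigma_j}$ is \emph{admissible} if $w_j\ge0$, $J\le n^2$, $n^{-2}\le\sigma_j\le1$ and the $\mu_j$ lie in a fixed bounded set. Its cost is $\cost(\lambda)=\sum_j(L+\sigma_j^{-2})$. Finally, let
\[
\mathcal M(dw,d\theta)=3\alpha\,\1_{[1,n^2]}(w)\,w^{-1}dw\,\G_0(d\theta),
\]
a measure of mass $6\alpha L$.

\begin{proposition}\label{prop:replace}
In either model, for all states in a compact set $\cS$:
\begin{enumerate}
\item[(a)] $\sum_{B\subset[n]}\Xi^\circ(B)\,\Xi(B^c)\le e\,\Xi([n])$;
\item[(b)] $\ell_B(\lambda)\le e^{O(\cost(\lambda))}\,\Xi^\circ(B)$ for admissible $\lambda$;
\item[(c)] $\displaystyle\Xi_f(B)\le\sum_{k=0}^n\frac1{k!}\int\ell_B\Big(\sum_{j\le k}w_j\phi_{\theta_j}\Big)\prod_{j\le k}f(\theta_j)\,\mathcal M(dw_j,d\theta_j)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The left side equals $\Xi([n])\,\E_\pi(1+1/n)^K$.

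(b) Expand $\ell_B(\lambda)$ over assignments of $B$ to components. If component $j$ receives a set $C$ of size $m\ge1$, then $e^{-w_j}w_j^m\le m!\le n(m-1)!$. On the $n^{-7}$-neighborhood of $\theta_j$, $\log\phi_\theta(S_i)$ varies by $O(1/n)$. This neighborhood has $\G_0$-mass at least $e^{-O(L+\sigma_j^{-2})}$. Thus
\[
\prod_{i\in C}\phi_{\theta_j}(S_i)\le e^{O(L+\sigma_j^{-2})}\int\prod_{i\in C}\phi_\theta(S_i)\,\G_0(d\theta).
\]
Empty components contribute at most $1$, and each partition arises from at most $J^J\le n^{2J}$ assignments.

(c) For $1\le m\le n$ we have $(m-1)!\le3\int_1^{n^2}w^{m-1}e^{-w}dw$. Insert this for each cluster and order the $k$ clusters in all $k!$ ways. Then enlarge the sum from surjective assignments to all assignments.
\end{proof}

We will build cheap mixtures on the lattice $\mathbb L_\tau=(\tau/L)\mathbb Z^d$. By Poisson summation, $(\tau/L)^d\sum_{y\in\mathbb L_\tau}\phi_{z,u}(y)=1+O(e^{-L^2})$ uniformly in $z$ and $u^2\ge\tau^2/2$. For $\sigma^2\ge2\tau^2$, put $c_y(\theta)=(\tau/L)^d\phi_{\mu,\sqrt{\sigma^2-\tau^2}}(y)$. Completing the square in $y$ gives, uniformly in $s$ and $\theta$,
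\begin{equation}\label{eq:lattice}
\sum_{y\in\mathbb L_\tau}c_y(\theta)=1+O(e^{-L^2}),\qquad
\sum_{y\in\mathbb L_\tau}c_y(\theta)\phi_{y,\tau}(s)=\big(1+O(e^{-L^2})\big)\phi_\theta(s).
\end{equation}
We begin the analysis with the case in which the model fits the states exactly.

\section{Weights with Gaussian states}\label{sec:gauss}
We make the following assumptions, in either model.

\medskip\noindent\textbf{(A4.1)} $Q$ has density $q=\sum_{j=1}^kp_j\phi_{\theta_j^0}$, with $p_j>0$ and distinct $\theta_j^0$.

\medskip\noindent\textbf{(A4.2)} $\alpha,a,\kappa$ are fixed, while $b$ and $\nu_0$ may vary with $n$ subject to $c\le b=O(L)$ and $|\nu_0|^2=O(L)$.

\medskip
Assumption (A4.2) includes fixed hyperparameters, which we assume in all other sections. The extra freedom is needed for a rescaling in Section \ref{sec:bounded}. Let $r_j(s)=p_j\phi_{\theta_j^0}(s)/q(s)$.

\begin{theorem}\label{thm:gauss}
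Suppose that (A4.1)--(A4.2) hold. If $Y_i=Y(S_i,Z_i)$ is bounded with conditional mean $g(S_i)$, then
\[
\E\Big|\sum_iw_n(S,S_i)Y_i-\sum_{j=1}^kr_j(S)\int g\,\phi_{\theta_j^0}\Big|\to0 .
\]
\end{theorem}

For example, let $Q=N(0,1)$, $\mathcal X=[-1,1]$ and $F(x,s,Z)=(x-\tanh s)^2$. The optimal decision is $\tanh S$, but $x_n^*(S)\to0$ in probability. The objective is bounded and continuous, and the next proposition implies weak posterior consistency. The conditions of \cite[Section 5.2.4]{HPB} are therefore insufficient.

\subsection{Convergence analysis}
Many mixing measures produce $q$. We first show that the posterior selects the finite one.

\begin{proposition}\label{prop:mixing}
Under (A4.1)--(A4.2), every weak neighborhood of $P_0=\sum_jp_j\delta_{\theta_j^0}$ has posterior probability tending to $1$ in probability.
\end{proposition}

\begin{proof}
Enlarge the parameter space to allow zero variances. Let $\hat f_P$ be the characteristic function of the mixture defined by $P$, with norm $\|\cdot\|$ taken in $L^2(N(0,I))$. Distinct Gaussian laws are linearly independent \cite{YS}. Convolving with $N(0,I)$ extends this to degenerate ones. Let
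\[
\mathcal N_n=\{P:\|\hat f_P-\hat f_{P_0}\|\le2n^{-1/4}\}.
\]

\textbf{Claim 1: For some $A$, every set $\mathcal O$ satisfies $\E\,\pi(P\in\mathcal O)\le n^A\,\Pi(\mathcal O\cap\mathcal N_n)+o(1)$,} where $\Pi$ is the prior. The evidence ratio obeys
\begin{equation}\label{eq:evidence}
I_n:=\frac{\Xi([n])}{\alpha(\alpha+1)\cdots(\alpha+n-1)\prod_iq(S_i)}\ge n^{-O(1)}\frac{\Xi([n])}{\ell_{[n]}(nq)} .
\end{equation}
With probability tending to $1$, $\max_i|S_i|\le L$. On this event the proof of Proposition \ref{prop:replace}(b) applies to $nq$, because by (A4.2) the neighborhoods of the $\theta_j^0$ have mass at least $n^{-O(1)}$. Hence $I_n\ge n^{-A}$.

By the bounded differences inequality, under any sampling law the empirical characteristic function is within $n^{-1/4}$ of its mean, except with probability $e^{-c\sqrt n}$. Restrict to the event that it is within $n^{-1/4}$ of $\hat f_{P_0}$. By Fubini's theorem, the expectation of $I_n\pi(P\in\mathcal O)$ on this event is at most $\Pi(\mathcal O\cap\mathcal N_n)+e^{-c\sqrt n}$. The claim follows.

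\textbf{Claim 2: Every $P^*\ne P_0$ with $\hat f_{P^*}=\hat f_{P_0}$ has a neighborhood of vanishing posterior mass.} By linear independence, $P^*$ has infinite support. Choose $J>4A+1$ support points and disjoint open neighborhoods $U_j$ of them. If these are small enough, then $\|\sum_jz_j\hat f_{P_j}\|\ge c|z|$ for all $z\in\R^J$ and all probability measures $P_j$ on $U_j$. For some $\delta>0$, the set $\mathcal O=\{P:P(U_j)>\delta\text{ for all }j\}$ is an open neighborhood of $P^*$.

Under $\Pi$, condition on the normalized restrictions of $P$ to the $U_j$ and on its restriction to the complement of their union. The relative masses of the $U_j$ remain Dirichlet, with parameters in $(0,\alpha]$. Their density is bounded, uniformly in $n$, where all coordinates exceed $\delta$. The event $\mathcal O\cap\mathcal N_n$ confines them to a set of diameter $O(n^{-1/4})$. Its prior probability is thus $O(n^{-(J-1)/4})$, and Claim 1 applies.

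To finish, note that any sequence with $\|\hat f_P-\hat f_{P_0}\|\to0$ is tight. Indeed, the mixtures converge weakly, while the Gaussian mass of a compact set vanishes as $\theta\to\infty$. So, given an open neighborhood $\mathcal V$ of $P_0$, the set $\{P:\hat f_P=\hat f_{P_0}\}\setminus\mathcal V$ is compact. Cover it with finitely many neighborhoods from Claim 2. By the same tightness, these and $\mathcal V$ cover $\mathcal N_n$ for large $n$. Claim 1 disposes of the rest.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Assume $|Y|\le1$, and let $U_j$ be small disjoint balls around the $\theta_j^0$. Given $P$ and the states, the $\theta_i$ are independent, with laws proportional to $\phi_\theta(S_i)P(d\theta)$. Keeping only $\bigcup_lU_l$ in the normalizing constant, Proposition \ref{prop:mixing} gives
\[
\pi(\theta_i\in U_j\mid P)\le r_j(S_i)+o(1)
\]
in probability, uniformly for $S_i$ in a compact set. The conditional mean of $P$ given the marks is $(\alpha\G_0+\sum_i\delta_{\theta_i})/(\alpha+n)$. Hence the expected fraction of the $\theta_i$ outside $\bigcup_jU_j$ vanishes. Since $\sum_jr_j=1$, we get $n^{-1}\sum_i|\pi(\theta_i\in U_j\mid P)-r_j(S_i)|\to0$ in mean. Conditional independence and the law of large numbers then give
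\[
\frac1n\sum_iY_i\1_{\{\theta_i\in U_j\}}\to p_jy_j\quad\text{in mean},\qquad y_j=\int g\,\phi_{\theta_j^0}.
\]
The balls are arbitrarily small, so the expected $L^1(\R^d)$ distance between $n^{-1}\sum_iY_i\phi_{\theta_i}$ and $u=\sum_jp_jy_j\phi_{\theta_j^0}$ vanishes. Conditioning on $\pp$, the same holds for $u_n=n^{-1}\sum_iY_it_{C(i)}$. Taking $Y=1$, $q_n=n^{-1}\sum_it_{C(i)}$ converges likewise to $q$. Finally, $\sum_iw_n(s,S_i)Y_i=\E_\pi[u_n(s)/q_n(s)]$, and
\[
\int|u_n/q_n-u/q|\,q\le\|u_n-u\|_1+\|q_n-q\|_1 .\qedhere
\]
\end{proof}

No Gaussian mixture fits bounded states exactly. We show next that this restores consistency.

\section{Weights with bounded states}\label{sec:bounded}
We use two assumptions.

\medskip\noindent\textbf{(A5.1)} $Q$ is supported on a fixed compact set $\cS\subset\R^d$.

\medskip\noindent\textbf{(A5.2)} The model is spherical.

\medskip
Assumption (A5.1) allows discrete and singular laws, and (A5.2) is no restriction when $d=1$. Let $D(s)=\dist(s,\R^d\setminus\cS)$, and let $r=\max D$ be the inradius.

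\begin{theorem}\label{thm:bounded}
Suppose that (A5.1)--(A5.2) hold.
\begin{enumerate}
\item[(a)] Uniformly over $Q$ and over tracking problems,
\[
h_n^2\le\frac{d\int D^2dQ+o(1)}{\log n},\qquad \cR_n\le\frac{d\int D^2dQ+o(1)}{2\log n}.
\]
\item[(b)] With suprema over all $Q$ on $\cS$ and all tracking problems,
\[
\lim_{n\to\infty}(\log n)\sup h_n^2=dr^2,\qquad\lim_{n\to\infty}(\log n)\sup\cR_n=\frac{dr^2}{2}.
\]
\item[(c)] For every $Q$, every bounded measurable $F$ and every $x$, we have $\E|\bar F_n(x|S)-F(x|S)|^2\to0$. If also $\mathcal X$ is compact and $F$ is uniformly Lipschitz in $x$, then $\cR_n\to0$.
\end{enumerate}
\end{theorem}

\subsection{Convergence analysis}
The upper bounds rest on a statement that holds for every data set. Fix $\delta\in(0,1/2)$, and call a mark \emph{wide} if $\sigma^2>(D(\mu)+3\delta)^2/(2L)$.

\begin{proposition}\label{prop:wide}
Let $N$ be the number of observations whose marks are wide. There is $\eta>0$ such that $\E_\pi N=O(L^{2d+2}n^{1-\eta})$, uniformly over $S_1,\dots,S_n\in\cS$.
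\end{proposition}

\begin{proof}
As $\zeta\downarrow0$, the distance from $\mu$ to $\{z:\dist(z,\cS)\ge2\zeta\}$ decreases to $D(\mu)$, uniformly by Dini's theorem. Fix $\zeta<\delta$ such that every $\mu$ is within $D(\mu)+\delta$ of such a point $z$. Put $\tau=1/L$, and let $\mathcal Y$ consist of the $O(L^{2d})$ points of $\mathbb L_\tau$ within $\zeta$ of $\cS$.

\textbf{Claim 1: For some $\eta\in(0,1)$ and $\epsilon=n^{\eta-1}$, every wide $\theta$ has $\sum_{y\notin\mathcal Y}c_y(\theta)\ge4\epsilon$.} If $\sigma$ exceeds a large constant, then $\sum_{y\in\mathcal Y}c_y(\theta)=O(\sigma^{-d})\le1/2$, which suffices. Otherwise, the lattice points in the open ball of radius $\zeta$ around $z$ lie outside $\mathcal Y$. They contribute at least
\[
c\exp\Big(-\frac{(D(\mu)+2\delta)^2}{2(\sigma^2-\tau^2)}\Big)\ge c\exp\Big(-(1+o(1))\Big(\frac{r+2\delta}{r+3\delta}\Big)^2L\Big),
\]
because $\tau^2/\sigma^2=O(1/L)$.

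\textbf{Claim 2: Every finite mixture $\lambda$ of wide components satisfies $e^{\epsilon|B|}\ell_B(\lambda)\le e^{O(L^{2d+2})}\Xi^\circ(B)$.} For a wide $\theta$, consider
\[
(1+\epsilon)\sum_{y\in\mathcal Y}c_y(\theta)\phi_{y,\tau}+\epsilon\,\phi_{0,1}.
\]
The omitted lattice terms are negligible on $\cS$, so by \eqref{eq:lattice} this function dominates $\phi_\theta$ there. By Claim 1 its integral is at most $1-\epsilon$. Normalize it and substitute it for $\phi_\theta$, for each component of $\lambda$. The result has the same integral as $\lambda$ and is at least $e^\epsilon\lambda$ on $\cS$. It is admissible, with $|\mathcal Y|+1$ components and cost $O(L^{2d+2})$. Apply Proposition \ref{prop:replace}(b).

Now let $f$ be the indicator of the wide marks, and sum over the set $B$ of observations that carry them. Claim 2 and Proposition \ref{prop:replace}(a),(c) give
\[
\E_\pi e^{\epsilon N}\le\sum_B\frac{e^{\epsilon|B|}\,\Xi_f(B)\,\Xi(B^c)}{\Xi([n])}\le e^{1+6\alpha L+O(L^{2d+2})}.
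\]
Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
(a) Clusters of size below $L$ hold an expected fraction $O(Ln^{-\gamma})$ of the data. For any larger cluster, with conditional probability at least $1/2$ the mark satisfies $\sigma^2\ge(1-\delta)b_C/a_C$ and $|\mu-\nu_C|\le\delta$. Since $D$ is $1$-Lipschitz, Proposition \ref{prop:wide} shows that all but an expected fraction $o(1/L)$ of the data lie in clusters with $|C|\ge L$ and
\[
\sum_{i\in C}|S_i-\nu_C|^2\le2b_C\le\frac{a_C\,(D(\nu_C)+4\delta)^2}{(1-\delta)L}.
\]
In these clusters $a_C=(d/2+o(1))|C|$. The same inequality shows that $D(\nu_C)^2$ is within $o(1)$ of the mean of $D(S_i)^2$ over $C$. Summing over clusters and letting $\delta\downarrow0$ gives
\[
V_n(\id)\le\frac{d\int D^2dQ+o(1)}{2L},
\]
uniformly in $Q$. In a tracking problem $x_n^*(s)=\sum_iw_n(s,S_i)Z_i$ and $\cR_n=\E|x_n^*(S)-g(S)|^2$. After a translation, $|g|$ is bounded by the diameter of $\cS$. Writing $v_C$ through pairwise differences gives $V_n(g)\le V_n(\id)$. Proposition \ref{prop:reduce} yields both bounds.

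(b) Only the lower bounds remain, and we may assume $r>0$. Let $D(s_0)=r$ and $\sigma_n^2=(1-\delta)r^2/(2L)$. First take $S=s_0+\sigma_nX$ with $X\sim N(0,I)$. Let $\psi$ be the projection onto a large ball centered at $0$, and set $Z=g(S)=\sigma_n\psi(X)$. This is a tracking problem.

The weights equal those computed from the $X_i$ with hyperparameters $b/\sigma_n^2$ and $(\nu_0-s_0)/\sigma_n$, which satisfy (A4.2). Applying Theorem \ref{thm:gauss} to $\psi$ and $|\psi|^2$ gives
\[
\frac{\cR_n}{\sigma_n^2}\to\E|\psi(X)|^2,\qquad
\frac{h_n^2}{\sigma_n^2}\ge\E\sum_iw_n(S,S_i)|\psi(X)-\psi(X_i)|^2\to2\,\E|\psi(X)|^2 .
\]
Now condition the state law on $|S-s_0|\le r$, so that it is supported on $\cS$. The joint law of the $n+1$ states changes by at most $n^{1-1/(1-\delta)+o(1)}\to0$ in total variation. Both limits concern bounded random variables, so they are unchanged. Enlarging the ball makes $\E|\psi(X)|^2$ tend to $d$, and we then let $\delta\downarrow0$.

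(c) The functional $V_n^{1/2}$ is a seminorm bounded by the $L^2(Q)$ norm. By (a) it tends to $0$ on Lipschitz functions, which are dense in $L^2(Q)$. Hence $V_n(F(x|\cdot))\to0$, and Proposition \ref{prop:reduce} gives the first assertion. A finite net in $\mathcal X$ then gives $\E\sup_x|\bar F_n(x|S)-F(x|S)|\to0$. The regret is at most twice this quantity.
\end{proof}

\subsection{Diagonal components}
The lower bounds in Theorem \ref{thm:bounded}(b) use only Theorem \ref{thm:gauss}, so they hold in the diagonal model too. An upper bound of the same order holds for regular densities, such as the uniform density on a box.

\begin{proposition}\label{prop:diag}
In the diagonal model, suppose that (A5.1) holds and that $Q$ has a bounded density with $\|q(\cdot+y)-q\|_1=O(|y|^\beta)$ for some $\beta\in(0,1]$. Then $h_n^2=O(1/\log n)$, tracking problems have $\cR_n=O(1/\log n)$, and the conclusions of Theorem \ref{thm:bounded}(c) hold.
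\end{proposition}

\begin{proof}
Let $\tau=n^{-1/(d+3)}$ and $\tilde q=q*\phi_{0,2\tau}$. Discretize $n\tilde q$ by \eqref{eq:lattice}, drop the lattice points farther than $1$ from $\cS$, and add $\phi_{0,1}$. This gives an admissible $\lambda$ with $\lambda\ge n\tilde q+c$ on $\cS$, integral at most $n+2$ and cost $O(L^d\tau^{-d-2})$. Since $x\log(x/y)\le(x-y)(1+\log(x/y))$ for $x>y>0$, we have $\int q\log(nq/\lambda)\le O(L\tau^\beta)$. By \eqref{eq:evidence} and Proposition \ref{prop:replace}(b), $\E\log(1/I_n)=O(n^{1-2\eta})$ for some $\eta>0$.

Let $m(\theta)=\int_\cS\phi_\theta$. Integrating over the states first shows that $\E[I_n\prod_im(\theta_i)^{-1}]\le1$. By Jensen's inequality,
\[
\E\sum_i(1-m(\theta_i))\le\E\log(1/I_n)=O(n^{1-2\eta}).
\]
For a large constant $A$, a mark with some variance above $A/L$ has $1-m(\theta)\ge n^{-\eta}$. Such marks therefore carry an expected fraction $O(n^{-\eta})$ of the data. In each coordinate, the variance is at least $b_C/(2a_C)$ with conditional probability at least $1/2$. As before, this gives $V_n(\id)=O(1/L)$, and the conclusions follow as in Theorem \ref{thm:bounded}.
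\end{proof}

The extremal laws in Theorem \ref{thm:bounded}(b) change with $n$. Our last result concerns a fixed law.

\section{Weights with a smooth state density}\label{sec:smooth}
We add one local assumption, placing the origin at the center of the ball involved.

\medskip\noindent\textbf{(A6.1)} For some $R>0$, the restriction of $Q$ to $\{|s|<4R\}$ has a positive, real analytic density $q$.

\medskip
Outside this ball $Q$ may have jumps or atoms. Constants in this section may depend on $Q$.

\begin{theorem}\label{thm:smooth}
Suppose that (A5.1), (A5.2) and (A6.1) hold. Consider the tracking problem $Z=g(S)$ with $g(s)=(|s^1|,0,\dots,0)$, where $s^1$ is the first coordinate. There is a constant $A$ such that, for all large $n$,
\[
(\log n)^{-A}\le\cR_n\le h_n^2\le A/\log n .
\]
\end{theorem}

In particular, the theorem applies to noiseless observations of $|s|$ with uniform states on $[-1,1]$.

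\subsection{Convergence analysis}
Rough parts of $Q$ may call for very narrow clusters. We must show that these do not spread into the smooth part. Put $\tau=L^{-2d-3}$, call a mark \emph{narrow} if $\sigma<\tau$, and let $T(t)$ be the sum of $\sigma^{-2}$ over the clusters whose marks are narrow and have $|\mu|\le t$. Let $\mathcal G$ be the event that, for every $i$, the mark $(\mu,\sigma)$ of $C(i)$ satisfies $\sigma\ge1/n$ and $|S_i-\mu|\le L\sigma$.

\begin{proposition}\label{prop:local}
Under the assumptions of Theorem \ref{thm:smooth}, with probability $1-O(1/n)$ over the data and the posterior, $\mathcal G$ holds and $T(R)\le L^{O(1)}$.
\end{proposition}

\begin{proof}
\textbf{Step 1: $\mathcal G^c$ is negligible.} Given $\pp$, the probability that $\sigma^{-2}>n^2$ is at most $2^{a_C}e^{-bn^2/2}$. Given the other marks, $\theta_i$ has law proportional to $\phi_\theta(S_i)(\alpha\G_0+\sum_{j\ne i}\delta_{\theta_j})(d\theta)$, with normalizing constant at least $c$. If $\sigma\ge1/n$ and $|S_i-\mu|>L\sigma$, then $\phi_\theta(S_i)\le n^de^{-L^2/2}$. A union bound finishes the step.

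\textbf{Step 2: Write $q$ as a mixture.} Let $m=\lceil L\rceil$ and
\[
u(t,s)=\sum_{k<m}\frac{(-t\Delta/2)^kq(s)}{k!},\qquad 0\le t\le\tau^2,\quad |s|\le3R .
\]
Analyticity gives $|\Delta^kq|\le A_0^{k+1}(2k)!$ for a constant $A_0$. Hence $u=q+o(1)>0$, and $(\partial_t+\Delta/2)u=\frac\Delta2(-t\Delta/2)^{m-1}q/(m-1)!=O(n^{-2})$. A Brownian motion started in $\{|s|\le2R\}$ leaves $\{|s|\le3R\}$ by time $\tau^2$ with negligible probability. It\^o's formula therefore gives
\begin{equation}\label{eq:deconv}
q=q_0*\phi_{0,\tau}+O(n^{-2})\ \text{ on }\{|s|\le2R\},\qquad q_0=u(\tau^2,\cdot)\1_{\{|s|\le3R\}}\ge0 .
\end{equation}

\textbf{Step 3: Replace a mixture by the truth inside a ball.} Let $\omega=3\tau L$ and fix $t\in[R,3R/2]$. Among marks with $\sigma\ge1/n$, call a narrow one \emph{inner} if $|\mu|\le t-\omega$, and a \emph{shell} mark if $t-\omega<|\mu|\le t+\omega$. Let $\mathcal A$ consist of the inner marks, the shell marks and all marks that are not narrow.

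For $y\in\mathbb L_\tau$ put $\psi_y=(\tau/L)^d\phi_{y,\tau}$, and define the cutoff
\[
\chi=\min\Big(1,\sum_{|y|\le t}\psi_y\Big)\1_{\{|s|\le t+\tau L\}}.
\]
Up to uniformly negligible errors, $\chi=\sum_{|y|\le t}\psi_y$ and $1-\chi=\sum_{|y|>t}\psi_y$. Take $\lambda=\sum_{j\le k}w_j\phi_{\theta_j}$ with $k\le n$, $1\le w_j\le n^2$ and $\theta_j\in\mathcal A$, and set $\lambda'=(1-\chi)\lambda+n\chi q$. We construct an admissible $\lambda''$ with
\begin{equation}\label{eq:surgery}
\lambda''\ge\lambda'\text{ on }\cS,\qquad\int\lambda''\le\int\lambda'+1,\qquad
\cost(\lambda'')\le L^{O(1)}+O(L^{2d})\sum_{j\text{ shell}}\sigma_j^{-2}.
\end{equation}

By \eqref{eq:deconv}, up to $o(1)$ in both the supremum and $L^1$ norms,
\[
\lambda'=\sum_{|y|>t}\psi_y\lambda+n\sum_{|y|\le t}\psi_y\,(q_0*\phi_{0,\tau}).
\]
The product $\psi_y\phi_{\mu,\sigma}$ equals $(\tau/L)^d\phi_{\mu,\sqrt{\sigma^2+\tau^2}}(y)$ times a Gaussian density with precision $\sigma^{-2}+\tau^{-2}$, centered between $y$ and $\mu$. For narrow marks, discard the products with $|y-\mu|>\omega$, whose sum is negligible. This removes every inner mark. Each shell mark leaves $O(L^{2d})$ components of precision at most $2\sigma_j^{-2}$.

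All other terms are mixtures of Gaussians of variance at least $\tau^2/2$. Move them to $\mathbb L_{\tau/2}$ by \eqref{eq:lattice}, and drop the lattice points farther than $1$ from $\cS$. This leaves $L^{O(1)}$ components. It changes the values on $\cS$ negligibly and increases the integral at most negligibly. Adding $\frac12\phi_{0,1}$ absorbs all errors on $\cS$ and gives \eqref{eq:surgery}.

\textbf{Step 4: Bound the inner marks by the shell marks.} Define
\[
U(\lambda)=e^{-\int\chi(\lambda-nq)}\prod_{i=1}^n\Big(1-\chi+\frac{\chi\lambda}{nq}\Big)(S_i),
\]
where a factor is $1$ if $\chi(S_i)=0$. For fixed $\lambda$, independence and $1+x\le e^x$ give $\E\,U(\lambda)\le1$. By the Cauchy--Schwarz inequality, $\lambda\le\lambda'\,(1-\chi+\chi\lambda/(nq))$. Let $B_0=\{i:\chi(S_i)>0\}$. For every $B\supset B_0$, \eqref{eq:surgery} and Proposition \ref{prop:replace}(b) now give
\begin{equation}\label{eq:local}
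\ell_B(\lambda)\le U(\lambda)\,\ell_B(\lambda')\le U(\lambda)\exp\Big(L^{O(1)}+M\sum_{j\text{ shell}}\sigma_j^{-2}\Big)\Xi^\circ(B),\qquad M=O(L^{2d}).
\end{equation}

Let $f(\theta)$ equal $e^{b/(2\sigma^2)}$ on inner marks, $e^{-M/\sigma^2}$ on shell marks, $1$ on the rest of $\mathcal A$, and $0$ elsewhere. Put
\[
W=\tfrac b2\,T(t-\omega)-M\big(T(t+\omega)-T(t-\omega)\big).
\]
On $\mathcal G$, the set $B$ of observations with marks in $\mathcal A$ contains $B_0$. By \eqref{eq:local} and Proposition \ref{prop:replace}(a),(c),
\begin{align*}
\E_\pi[\1_{\mathcal G}e^W]&\le\sum_{B\supset B_0}\frac{\Xi_f(B)\,\Xi(B^c)}{\Xi([n])}\\
&\le e^{L^{O(1)}}\sum_{k=0}^n\frac1{k!}\int U\Big(\sum_{j\le k}w_j\phi_{\theta_j}\Big)\prod_{j\le k}e^{b/(2\sigma_j^2)}\mathcal M(dw_j,d\theta_j).
\end{align*}
Since $\int e^{b/(2\sigma^2)}d\G_0=2^a$, the last sum has expectation at most $\exp(6\alpha2^aL)$. By Markov's inequality there is $E_n=L^{O(1)}$, independent of $t$, such that on $\mathcal G$, outside an event of probability $n^{-2}$,
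\begin{equation}\label{eq:hole}
T(t-\omega)\le M'\big(T(t+\omega)-T(t-\omega)\big)+E_n,\qquad M'=2M/b .
\end{equation}

\textbf{Step 5: Iterate.} Inequality \eqref{eq:hole} is equivalent to
\[
T(t-\omega)-E_n\le\frac{M'}{1+M'}\big(T(t+\omega)-E_n\big).
\]
Apply it to $\lfloor R/(4\omega)\rfloor\ge cL^{2d+2}$ consecutive shells between the radii $R$ and $3R/2$. On $\mathcal G$ we have $T\le n^3$. Since $M'=O(L^{2d})$, we obtain $T(R)\le E_n+n^3e^{-cL^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Jensen's inequality gives $\cR_n\le h_n^2$, and Theorem \ref{thm:bounded} bounds $h_n^2$. For the lower bound, we show that the decisions are too smooth to follow the kink in $g$.

Let $\rho_C=a_C/b_C$, so that $c\le\rho_C=O(n)$. Let $\Lambda$ be a power of $L$ such that $\Lambda/2$ exceeds both $\tau^{-2}$ and the bound on $T(R)$. Call $\pp$ \emph{tame} if some cluster has $\rho_C\le\Lambda$ and every cluster with $\rho_C>\Lambda$ has $|\nu_C|>R/2$.

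\textbf{Claim 1: $\pp$ is tame with probability $1-O(1/n)$.} If $\rho_C>\Lambda$, then $a_C\ge b\Lambda$. Except with negligible conditional probability, its mark then has $\sigma^{-2}>\Lambda/2$ and $|\mu-\nu_C|\le R/2$. On the event of Proposition \ref{prop:local}, this forces $|\mu|>R$. Hence $|\nu_C|>R/2$, and by $\mathcal G$ the cluster has no state in $\{|s|\le R/2\}$. That ball contains a state except with probability $e^{-cn}$, and the cluster of this state must have $\rho_C\le\Lambda$.

\textbf{Claim 2: If $\pp$ is tame, then $\sum_C|\partial_1^2p_s(C)|=O(\Lambda^2)$ for $|s|\le R/4$.} The prefactor in \eqref{eq:t} is of order $\rho_C^{d/2}$. So one cluster has $t_C(s)\ge e^{-O(\Lambda)}$, while those with $\rho_C>\Lambda$ have $t_C(s)\le n^{O(1)}e^{-c\rho_C}$. Clusters with $\rho_C$ above a large multiple of $\Lambda$ thus have negligible $p_s(C)$, and $\sum_Cp_s(C)\rho_C^2=O(\Lambda^2)$. The first two derivatives of $\log t_C(s)$ are $O(\rho_C)$. Differentiating $p_s(C)$ twice proves the claim.

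By Claim 1 and Markov's inequality, with probability at least $1/2$ the partitions that are not tame have posterior mass $O(1/n)$. On this event and for $|s|\le R/4$, the first coordinate of $x_n^*(s)=\E_\pi\sum_Cp_s(C)\bar g_C$ is within $O(1/n)$ of a function whose second derivative in $s^1$ is $O(\Lambda^2)$. Take $\xi=c/\Lambda^2$ with $c$ small, and consider the slab $\{|s^1|\le\xi/2,\ |s|\le R/8\}$.

On this slab, the second difference of $|s^1|$ with step $\xi$ is at least $\xi$. That of the first coordinate of $x_n^*$ is $O(\Lambda^2\xi^2+1/n)\le\xi/2$. So the error is at least $\xi/8$ at one of the three points in each difference. The slab has volume at least $c\xi$, and $q$ is bounded below on $\{|s|\le R/4\}$. Therefore $\cR_n\ge c\xi^3\ge L^{-A}$.
\end{proof}

\section{Discussion}\label{sec:disc}
We determined the limit of Dirichlet process weights for finite Gaussian mixtures. For spherical components on compact sets, we proved universal consistency, found the exact worst-case rate, and showed that a locally analytic density rules out a polynomial rate on Lipschitz problems.

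These results are compatible with the favorable experiments in \cite{HPB}. Suppose that the objective depends on the state only through a latent Gaussian component, so that $F(x|s)=\sum_lr_l(s)F_l(x)$. Theorem \ref{thm:gauss} gives the limit $\sum_{j,l}r_j(s)\big(\int r_l\phi_{\theta_j^0}\big)F_l(x)$, which is close to the truth when the components barely overlap. The weights suit problems of this kind, and adapt slowly to variation within a component.

Our statements concern the exact weights and convergence in mean at a random query. We have not treated Monte Carlo error, gradient-based search or the von Mises components of the wind experiment. For diagonal components with $d\ge2$, we have neither the sharp constant nor an analogue of Theorem \ref{thm:smooth}. The best exponent $A$ in that theorem is also open, even for uniform states on an interval.

\begin{thebibliography}{99}
\bibitem{Asc} F. Ascolani. Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109, 2026.
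\bibitem{BK} D. Bertsimas and N. Kallus. From predictive to prescriptive analytics. \emph{Management Science}, 66, 2020.
\bibitem{GV} S. Ghosal and A. van der Vaart. \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press, 2017.
\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem{HBP} L. A. Hannah, D. M. Blei and W. B. Powell. Dirichlet process mixtures of generalized linear models. \emph{Journal of Machine Learning Research}, 12, 2011.
\bibitem{HPB} L. A. Hannah, W. B. Powell and D. M. Blei. Stochastic search with an observable state variable. arXiv:1006.4338, 2010.
\bibitem{KRV} W. Kruijer, J. Rousseau and A. van der Vaart. Adaptive Bayesian density estimation with location-scale mixtures. \emph{Electronic Journal of Statistics}, 4, 2010.
\bibitem{MH} J. W. Miller and M. T. Harrison. Inconsistency of Pitman--Yor process mixtures for the number of components. \emph{Journal of Machine Learning Research}, 15, 2014.
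\bibitem{Neal} R. M. Neal. Markov chain sampling methods for Dirichlet process mixture models. \emph{Journal of Computational and Graphical Statistics}, 9, 2000.
\bibitem{NN} N. N. Nguyen and X. Nguyen. Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836, 2026.
\bibitem{Raj} \L. Rajkowski. Analysis of the maximal a posteriori partition in the Gaussian Dirichlet process mixture model. \emph{Bayesian Analysis}, 14, 2019.
\bibitem{RM} J. Rousseau and K. Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. \emph{Journal of the Royal Statistical Society B}, 73, 2011.
\bibitem{STG} W. Shen, S. T. Tokdar and S. Ghosal. Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. \emph{Biometrika}, 100, 2013.
\bibitem{Stone} C. J. Stone. Consistent nonparametric regression. \emph{Annals of Statistics}, 5, 1977.
\bibitem{Wade} S. Wade, D. B. Dunson, S. Petrone and L. Trippa. Improving prediction from Dirichlet process mixtures via enrichment. \emph{Journal of Machine Learning Research}, 15, 2014.
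\bibitem{Wid} K.-O. Widman. H\"older continuity of solutions of elliptic systems. \emph{Manuscripta Mathematica}, 5, 1971.
\bibitem{YS} S. J. Yakowitz and J. D. Spragins. On the identifiability of finite mixtures. \emph{Annals of Mathematical Statistics}, 39, 1968.
\end{thebibliography}
\end{document}
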